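# How Many Different Agents Does a Team Need? Tight Bounds on Diversity in Large Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of different voting agents can beat a team of copies of a single agent. But how many different agents are needed? How does the answer depend on their strength, on the size of the team, and on the size of the action space? We settle these questions for plurality voting. Consider $n$ independent agents that choose among $m$ actions, and find the best one with average probability at least $p$. We prove that the number of different agents needed to match such a team, up to a fixed additive error, is in the worst case $\Theta(\min\{n,\,m,\,p^{-1-1/(np)}\})$. No assumption is made about how the agents distribute their mistakes. Hence, the need for diversity first grows with the team and then falls. Its maximum over all team sizes and action spaces is $(1+o(1))\frac{\ln(1/p)}{p\ln\ln(1/p)}$ as $p\to0$. As a consequence, a near-optimal team of agents of fixed strength can be found in polynomial time, however large the action space is.

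**Keywords:** Team Formation · Diversity · Plurality Voting · Sparsification

## 1 Introduction

Anyone who builds a voting team must choose between developing a new agent and running one more copy of an existing one. Marcolino, Jiang, and Tambe (2013) [21] showed that different agents can outperform copies of the strongest one. Marcolino, Xu, Jiang, Tambe, and Bowring (2015) [22] connected this effect to the size of the action space, and asked when each kind of team should be used. Uniform and fully diverse teams, however, are only the two ends of a scale. A designer needs to know how far along that scale it is necessary to go.

In this paper we determine that quantity. Take a team of $n$ agents over $m$ actions, whose average probability of voting for the best action is at least $p$. We ask for the smallest number of its members whose copies form a team of the same size, with performance at most $\epsilon$ lower. Let $D_\epsilon(n,m,p)$ be the worst case of this number. Our main result is that, for all $n$, $m$ and $p$,

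$$D_\epsilon(n,m,p)=\Theta\left(\min\left\{n,\ m,\ p^{-1-\frac1{np}}\right\}\right),\tag{1}$$

with constants that depend only on $\epsilon$. The upper bound applies to every team, and so to the optimal team of any library of agents. The lower bound is all-or-nothing: there are teams that almost always play the best action, but almost never do so once their diversity is cut below a constant fraction of (1).

The formula makes three predictions. First, the diversity needed is at most linear in the number of actions. Second, it stops growing with the action space at a level set by the strength of the agents. Third, it is not monotone in the size of the team. For weak agents there is a critical size

$$n^*=\frac{\ln(1/p)}{p\,\ln\ln(1/p)}.$$

Slightly below $n^*$, almost all members may have to be different. Slightly above it, a vanishing fraction of them always suffices. For $n\ge p^{-1}\ln(1/p)$, the requirement is down to $O(1/p)$.

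## 2 Related Work

We begin with team formation. Hong and Page (2004) [13] study the advantage of diversity for agents that can evaluate solutions. For voting agents, Marcolino, Jiang, and Tambe (2013) [21] give a necessary condition for a diverse team to beat a uniform one, and Jiang *et al.* (2014) [14] compare the two as the number of agents grows. Marcolino *et al.* (2015) [22], whose voting model we use, analyze agents whose mistakes spread over more actions as $m$ increases. These works do not determine how many different agents a voting team needs.

In social choice, List and Goodin (2001) [20] extend the jury theorem to plurality voting. In machine learning, Teng *et al.* (2026) [25] select teams of language models by pairwise measures of heterogeneity. Komiyama, Oba, and Oyamada (2025) [17] optimize mixtures of models in the limit $n\to\infty$, where winning is a linear condition on the mixture. In that limit, a mixture with a positive margin can be reduced to $m-1$ agents by linear programming. Sampling arguments, as in Lipton and Young (1994) [19], give bounds that deteriorate as the margin shrinks. We assume no margin and treat every finite $n$, where expected votes do not determine performance. The peak at $n^*$ is invisible in the limit.

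The tally of a team is a Poisson multinomial random vector. Diakonikolas, Kane, and Stewart (2016) [9] approximate any such vector by one with a number of distinct summands that is independent of $n$, but exponential in $m$. Daskalakis, Kamath, and Tzamos (2015) [7] and Daskalakis *et al.* (2016) [6] approximate it by a discretized Gaussian plus $\mathrm{poly}(m/\epsilon)$ summands. These results preserve the whole tally, but they alter the summands and depend on $m$. We use only agents that are already in the team, and obtain tight bounds. Our Lemma 3, which handles a bounded number of actions, follows the Poisson and Gaussian approximations of this literature.

Two other ideas have earlier sources. Lemma 1 combines the pigeonhole exchange of Eisenbrand and Shmonin (2006) [10] with the partial coloring method of Beck (1981) [2] and Spencer (1985) [24], in the Gaussian form of Giannopoulos (1997) [11]. Replacing many unlikely competitors by a single threshold resembles the sparsification of Gaussian suprema by De *et al.* (2024) [8].

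## 3 Model and Analysis of the Need for Diversity

There are $m\ge2$ actions $a_0,\dots,a_{m-1}$, and $a_0$ is the best. Agent $i$ votes for $a_j$ with probability $p_{i,j}$. We call this distribution its pdf, and $p_{i,0}$ its *strength*. All agents vote independently, including copies of the same agent. Let $N_j$ be the number of votes for $a_j$. A team $\mathbf T$ plays an action with the most votes, with ties broken uniformly at random. Its performance $p_{best}(\mathbf T)$ is the probability of playing $a_0$.

A *regrouping* of a team of $n$ agents consists of $x_i\ge0$ copies of each member $i$, where $\sum_i x_i=n$. Its *diversity* is the number of different pdfs in it. This follows the notion in [21], whereas in [22] copies of one agent may also count as diverse. For $\epsilon\in(0,1)$, let $D_\epsilon(\mathbf T)$ be the least diversity of a regrouping $\mathbf T'$ with $p_{best}(\mathbf T')\ge p_{best}(\mathbf T)-\epsilon$.

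For $p\in(0,1)$, let $D_\epsilon(n,m,p)$ be the maximum of $D_\epsilon(\mathbf T)$ over teams of $n$ agents and $m$ actions with average strength at least $p$. We write

$$\mu=np,\qquad \Delta=\Delta(n,m,p)=\min\{n,\ m,\ p^{-1-1/\mu}\}.$$

Table 1 gives an example. If the three agents are used equally often, $a_0$ expects 30% of the votes and each other action about 23%, so a large team almost always plays $a_0$. If only two are used, some suboptimal action expects at least 35%, and a large team almost always fails.

**Table 1:** A large team needs all three agents.

| Agents | $a_0$ | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|---|
| Agent 1 | 0.3 | 0.7 | 0 | 0 |
| Agent 2 | 0.3 | 0 | 0.7 | 0 |
| Agent 3 | 0.3 | 0 | 0 | 0.7 |

This example explains the factor $1/p$ in $\Delta$. The factor $p^{-1/\mu}$ comes from accidental agreement. Informally, an action that expects $\mu/R$ votes reaches $\mu$ votes with probability up to about $(e/R)^{\mu}$. There can be $R/p$ such actions, so together they remain a threat until $R$ is of order $p^{-1/\mu}$.

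### 3.1 How Much Diversity Is Sufficient

We first show that a few members can reproduce many additive statistics of a team, with integer multiplicities. We use two published results.

- A simple, centrally symmetric polytope of dimension $q$ has at least $2^q$ vertices. This is the dual form of the theorem of Bárány and Lovász [1].
- The standard Gaussian measure of an intersection of slabs, each symmetric about the origin, is at least the product of their measures (Šidák [23]).

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $B\in[0,1]^{d\times n}$ have row sums at most $t$, where $t\ge1$. Let $\delta_1,\dots,\delta_d\in(0,1]$ and $W=\sum_j\ln(e/\delta_j)$. Then some $x\in\mathbb Z_{\ge0}^n$ with at most $C_0W$ nonzero entries satisfies $\sum_i x_i=n$ and $|(Bx-B\mathbf 1)_j|\le\delta_j\sqrt t$ for all $j$.*

*Proof.* Let $z\in\mathbb Z^n_{\ge0}$ have $k>C_0W$ nonzero entries, with $(Bz)_j\le2t$ for all $j$. Put $\beta=C_0W/(20k)$. We will find an integer vector $v$ such that

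$$|v_i|\le z_i,\qquad \sum_i v_i=0,\qquad |(Bv)_j|\le\beta\delta_j\sqrt t,\tag{2}$$

and $|v_i|=z_i>0$ for at least $k/10$ indices.

This suffices. One of $z\pm v$ then has at most $19k/20$ nonzero entries. Start from $z=\mathbf 1$ and repeat the step while $k>C_0W$. The values of $\beta$ add up to at most $\frac1{20}\sum_{l\ge0}(19/20)^l=1$. Hence the accumulated error in row $j$ is at most $\delta_j\sqrt t\le t$, which also maintains $(Bz)_j\le2t$.

To find $v$, discard the columns outside the support of $z$. Append a row of ones to $B$, obtaining a matrix $M$ with $r=d+1\le2W$ rows. Choose an arbitrarily small perturbation $\tilde M$ of $M$ such that:

- any $r$ columns are linearly independent;
- for every set $S$ of $r-1$ indices, no vector $\sum_{i\notin S}\pm z_i\tilde M_i$ lies in the span of the columns indexed by $S$.

This is possible because we only need to avoid the zeros of finitely many nonzero polynomials. The polytope

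$$P=\{y:\ 0\le y\le z,\ \tilde My=\tilde Mz/2\}$$

has dimension $k-r$ and is symmetric about $z/2$. By the second condition, each of its points has at least $r$ coordinates strictly between their bounds. Each vertex therefore has exactly $r$ such coordinates, which we call free. So $P$ is simple, and it has at least $2^{k-r}$ vertices.

Fix a set $S$ of $r$ indices, and let

$$K=\Big\{u\in\mathbb R^S:\ \Big|\sum_i u_i\Big|\le\tfrac18,\quad |(Bu)_j|\le\tfrac18\beta\delta_j\sqrt t\ \ \forall j\Big\}.$$

Every row of $B$ has squared norm at most $2t$. A standard normal variable lies in $[-a,a]$ with probability at least $a/2$ when $a\le1$. Hence the Gaussian measure of $K$ is at least

$$\omega=\frac1{16\sqrt r}\prod_j\frac{\beta\delta_j}{24}.$$

By the symmetry of $K$ and Jensen's inequality, $u+K$ has measure at least $e^{-r/2}\omega$ for every $u\in[0,1]^S$. Taking a maximal disjoint family of these translates, we can cover $[0,1]^S$ by at most $e^{r/2}/\omega$ translates of $2K$.

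Classify each vertex $y$ by its set $S$ of free coordinates, and by a translate that contains $y-\lfloor y\rfloor$. The number of classes is at most

$$\binom kr\frac{e^{r/2}}{\omega}\le\exp\big(C'W(1+\ln(k/W))\big),$$

for an absolute constant $C'$. If $C_0$ is large enough, some class thus contains at least $2^{k/2}$ vertices.

A vertex of this class is determined by which of its coordinates outside $S$ are $0$ and which are $z_i$. A Hamming ball of radius $k/10$ contains at most $2^{0.47k}$ such patterns. So two vertices $y,y'$ of the class differ in more than $k/10$ coordinates outside $S$.

Let $v=\lfloor y\rfloor-\lfloor y'\rfloor$. Then $|v_i|\le z_i$, with equality in those coordinates. Moreover, $v\in y-y'+4K$, and $M(y-y')=(M-\tilde M)(y-y')$ is as small as we wish. Therefore $|(Bv)_j|\le\beta\delta_j\sqrt t$ and $|\sum_i v_i|<1$. The last sum is an integer, so (2) holds. $\square$

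Performance is not an additive statistic of a team. The next lemma shows, however, that one additive statistic is enough to control an action that is unlikely to receive many votes. We use the fact that a sum of independent Bernoulli variables is unimodal, and that if its mean is an integer, then the mean is both a mode [5] and a median [16].

**Lemma 2.** *For every $\epsilon\in(0,1)$ there is $\eta>0$ with the following property. If $X$ is a finite sum of independent Bernoulli variables, $\tau\ge1$ is an integer, and $\pi=\Pr(X\ge\tau)\le\eta$, then*

$$\inf_{\theta>0}\ \mathbb E\,e^{\theta(X-\tau-\epsilon\sqrt\tau)}\le\epsilon^2\pi.$$

*Proof.* If $\Pr(X>\tau)=0$ the infimum is $0$, so assume otherwise. Take $\eta<1/2$. Then $\mathbb EX<\tau$, since otherwise we could lower the Bernoulli parameters until the mean is $\tau$ and conclude that $\pi\ge1/2$.

Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta X}$, and choose $\theta>0$ with $\Lambda'(\theta)=\tau$. Let $Q$ be the measure with density $e^{\theta X-\Lambda(\theta)}$. Under $Q$, the variable $X$ is again a sum of independent Bernoulli variables, with mean $\tau$ and variance at most $\tau$. The median property and Chebyshev's inequality give

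$$Q(\tau\le X\le\tau+2\sqrt\tau)\ge1/4.$$

This interval contains at most $3\sqrt\tau$ integers, and their probabilities are nonincreasing. Hence $Q(\tau\le X\le\tau+\epsilon\sqrt\tau/2)\ge\epsilon/24$. With $z=\theta\sqrt\tau$, we obtain

$$\pi\ge\frac\epsilon{24}\exp\big(\Lambda(\theta)-\theta\tau-\epsilon z/2\big).\tag{3}$$

On $[0,\theta]$ we have $\Lambda''\le\Lambda'\le\tau$. Thus $\theta\tau-\Lambda(\theta)=\int_0^\theta u\Lambda''(u)\,du\le z^2/2$, and (3) gives $\eta\ge\frac\epsilon{24}e^{-z^2/2-z/2}$. By choosing $\eta$ small, we force $z$ to be so large that $\frac{24}\epsilon e^{-\epsilon z/2}\le\epsilon^2$. Using (3) again, we get $e^{\Lambda(\theta)-\theta\tau-\epsilon z}\le\epsilon^2\pi$. $\square$

Only a bounded number of actions will escape Lemma 2, and for them two moments suffice. For a set $H$ of action indices that contains $0$, let $G_u(\mathbf T)$ be the probability that $N_0>u$ and $a_0$ wins the vote restricted to $H$.

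**Lemma 3.** *For every $h$ and $\epsilon>0$ there is $\delta\in(0,1]$ with the following property. Suppose that $|H|\le h$, and that $\mathbf T$ has $\sigma^2=\operatorname{Var}N_0\ge1$ and $\mathbb EN_j\le8\sigma^2$ for all $j\in H$. Let $\mathbf T'$ be obtained by replacing some agents of $\mathbf T$, where every removed or inserted agent has $q_i=\sum_{j\in H}p_{i,j}\le\delta\sigma^2$. If each of the sums $\sum_i p_{i,j}$ and $\sum_i p_{i,j}p_{i,l}$, for $j,l\in H$, changes by at most $\delta\sigma$, then $|G_u(\mathbf T)-G_u(\mathbf T')|\le\epsilon$ for all $u$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$. After passing to a subsequence and relabeling, we may assume that $H$ is fixed, and that $\sigma$ is bounded or tends to infinity.

Suppose $\sigma$ is bounded. By Le Cam's coupling [18], the contribution of agent $i$ to $(N_j)_{j\in H}$ is within total variation distance $q_i^2$ of a vector of independent Poisson variables with means $p_{i,j}$. For both the removed and the inserted agents,

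$$\sum_i q_i^2\le\delta\sigma^2h(8\sigma^2+\delta\sigma)\to0.$$

The means of the two resulting Poisson vectors differ by at most $\delta\sigma\to0$ in each coordinate. So the total variation distance between the two tallies on $H$ tends to $0$, a contradiction.

Suppose $\sigma\to\infty$. The sums in the statement determine the mean and covariance of the tally on $H$. By the Lindeberg central limit theorem, along a subsequence, $((N_j-\mathbb E_{\mathbf T}N_j)/\sigma)_{j\in H}$ converges under both teams to the same Gaussian vector $Z$. We have $\operatorname{Var}Z_0=1$ and $\operatorname{Cov}(Z_0,Z_j)\le0$ for $j\ne0$. Hence $Z_0$ and the differences $Z_0-Z_j$ have no atoms.

Pass to a further subsequence where $(u-\mathbb E_{\mathbf T}N_0)/\sigma$ and all $(\mathbb E_{\mathbf T}N_j-\mathbb E_{\mathbf T}N_0)/\sigma$ converge in $[-\infty,\infty]$. Ties with $N_0$ have vanishing probability, so $G_u(\mathbf T)$ and $G_u(\mathbf T')$ have the same limit. This is again a contradiction. $\square$

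We can now show that the need for diversity is at most linear in the size of the action space.

**Theorem 1.** *Every team $\mathbf T$ over $m$ actions satisfies $D_\epsilon(\mathbf T)\le C_1m/\epsilon^2+C_2(\epsilon)$, where $C_1$ is absolute and $C_2(\epsilon)$ depends only on $\epsilon$.*

*Proof.* By rescaling $\epsilon$, it is enough to assume $\epsilon\le1/10$ and to lose at most $12\epsilon$ in performance.

We first remove three easy cases. If $p_{best}(\mathbf T)\le3\epsilon$, any uniform regrouping works. If $n\le4m/\epsilon^2$, we keep $\mathbf T$. Otherwise, if some member has strength at least $2/3$, then by Chebyshev's inequality $n$ copies of it fail with probability at most $9/n\le\epsilon$.

Assume that none of these cases holds, and let $\sigma^2=\operatorname{Var}N_0$. Then $\mathbb EN_0\le3\sigma^2$. With $\bar\sigma=\max\{\sigma,1/\epsilon\}$, Chebyshev's inequality gives

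$$\Pr(N_0\ge4\bar\sigma^2)\le\epsilon^2.\tag{4}$$

A winner needs at least $n/m>4/\epsilon^2$ votes, and $p_{best}(\mathbf T)>3\epsilon$. Hence $\bar\sigma=\sigma>1/\epsilon$. We also have $\mathbb EN_j\le8\sigma^2$ for all $j$. Otherwise $\Pr(N_j\le4\sigma^2)\le4/\mathbb EN_j\le\epsilon^2$, and (4) would give $p_{best}(\mathbf T)\le2\epsilon^2$.

*Choosing a threshold.* Let $\tau$ be the least positive integer such that $\sum_{j\ge1}\Pr(N_j\ge\tau)\le1/\epsilon$. We claim that

$$\Pr\Big(\max_{j\ge1}N_j<\tau-1\Big)\le\epsilon.\tag{5}$$

This is trivial if $\tau=1$. Otherwise, the tallies of independent voters are negatively associated [15], so the probability is at most $\prod_{j\ge1}\Pr(N_j<\tau-1)$. By the minimality of $\tau$, this product is at most $e^{-1/\epsilon}\le\epsilon$.

It follows that $\Pr(N_0\ge\tau-1)>2\epsilon$. By (4), $\tau\le5\sigma^2$.

Write $\pi_j=\Pr(N_j\ge\tau)$ and take $\eta$ from Lemma 2. Let $H$ consist of $0$ and all $j\ge1$ with $\pi_j>\eta$. Then $|H|\le h=1+\lceil1/(\epsilon\eta)\rceil$. For each $j\notin H$, Lemma 2 provides $\theta_j>0$ such that

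$$\exp\Big(\theta_j\Big(\sum_iB_{j,i}-\tau-\epsilon\sqrt\tau\Big)\Big)\le\epsilon^2\pi_j+\frac\epsilon m,\tag{6}$$

where

$$B_{j,i}=\theta_j^{-1}\ln\big(1+p_{i,j}(e^{\theta_j}-1)\big)\in[0,1].$$

The right side of (6) is below $1$, so $\sum_iB_{j,i}\le\tau+\epsilon\sqrt\tau\le9\sigma^2$.

*Regrouping.* Take $\delta$ from Lemma 3. Keep unchanged every agent with $q_i>\delta\sigma^2$. There are at most $8h/\delta$ of them. Apply Lemma 1 to the remaining agents, with $t=9\sigma^2$ and the following rows:

- the row $(B_{j,i})_i$ for each $j\notin H$, with tolerance parameter $\epsilon$;
- the rows $(p_{i,j})_i$ and $(p_{i,j}p_{i,l})_i$ for $j,l\in H$, with tolerance parameter $\delta/3$.

We obtain a regrouping $\mathbf T'$ whose diversity is at most

$$C_0m\ln(e/\epsilon)+C_0(h+h^2)\ln(3e/\delta)+8h/\delta.$$

This is within the claimed bound, since $h$ and $\delta$ depend only on $\epsilon$.

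*Comparing the teams.* Let $u=\tau+6\epsilon\sigma$. In $\mathbf T'$ the sum in (6) is larger by at most $3\epsilon\sigma$, and $\sqrt\tau\le3\sigma$. By Markov's inequality applied to $e^{\theta_jN_j}$, the probability under $\mathbf T'$ that $N_j\ge u$ is at most the right side of (6). These bounds add up to at most $2\epsilon$ over $j\notin H$. Together with Lemma 3, this gives

$$p_{best}(\mathbf T')\ge G_u(\mathbf T')-2\epsilon\ge G_u(\mathbf T)-3\epsilon.$$

On the other hand, (5) implies

$$p_{best}(\mathbf T)\le\epsilon+\Pr(\tau-1\le N_0\le u)+G_u(\mathbf T).$$

By Fourier inversion, each value of $N_0$ has probability at most $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\sigma^2(1-\cos\phi)}\,d\phi\le1/\sigma$. The interval $[\tau-1,u]$ contains at most $6\epsilon\sigma+2\le8\epsilon\sigma$ integers, so the middle term is at most $8\epsilon$. Therefore $p_{best}(\mathbf T')\ge p_{best}(\mathbf T)-12\epsilon$. $\square$

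Next we show that the strength of the agents limits how much of the action space matters.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $C(\epsilon)$ such that $D_\epsilon(n,m,p)\le C(\epsilon)\,\Delta(n,m,p)$ for all $n$, $m$ and $p$.*

*Proof.* The bound $n$ is trivial, and Theorem 1 gives the bound in terms of $m$. Let $\rho=p^{-1/\mu}$. It remains to find a regrouping of diversity $O_\epsilon(\rho/p)$, and we may lose $3\epsilon$ in doing so.

Let $\mu_0\ge4/\epsilon$ be a large constant depending on $\epsilon$. If $\mu\le\max\{\mu_0,\rho\}$, then $n\le\mu_0\rho/p$ and we keep the team. So assume that $\mu>\max\{\mu_0,\rho\}$.

Put $\lambda=\mu/(4e^2\rho)$. Greedily pack the suboptimal actions with $\mathbb EN_j<\lambda$ into bundles, so that each bundle expects fewer than $2\lambda$ votes, and all but at most one expect at least $\lambda$. The number of bundles and unbundled suboptimal actions is at most $n/\lambda+1\le31\rho/p$.

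Let $t=\lceil\mu-\sqrt{\mu/\epsilon}\,\rceil\ge\mu/2$. The variable $N_0$ stochastically dominates a sum of independent Bernoulli variables with mean $\mu$. Hence $\Pr(N_0<t)\le\epsilon$. A given bundle receives at least $t$ votes with probability at most

$$\frac{(2\lambda)^t}{t!}\le\Big(\frac{4e\lambda}\mu\Big)^t=(e\rho)^{-t}\le p\,e^{-\mu}(e\rho)^{\sqrt{\mu/\epsilon}}.$$

Since $\rho<\mu$, the probability that some bundle does so is at most $31\mu e^{-\mu}(e\mu)^{\sqrt{\mu/\epsilon}}$. This is at most $\epsilon$ if $\mu_0$ is large enough.

Now treat each bundle as a single action. This lowers the performance of the team by at most $2\epsilon$, and leaves at most $32\rho/p$ actions. By Theorem 1, the merged problem has a regrouping of diversity $O_\epsilon(\rho/p)$ that loses at most another $\epsilon$. Use the same multiplicities in the original problem. For every outcome of the votes, splitting the bundles can only help $a_0$, so the total loss is at most $3\epsilon$. $\square$

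### 3.2 How Much Diversity Is Necessary

We now build teams where each suboptimal action has slightly too few potential voters to win. Using fewer different agents will upset this balance.

The construction uses the net theorem for halfspaces [12, 4]: for every probability measure on $\mathbb R^b$ and every $c\in(0,1)$, some $O(bc^{-1}\ln(2/c))$ points of its support meet every closed halfspace of measure at least $c$.

**Lemma 4.** *For every $K\ge1$ and $\gamma\in(0,1)$ there is an integer $A_0\ge1$ such that the following holds for all large enough $b$. For every $y\in[1,2]^b$ there are $w^1,\dots,w^{A_0b}\in\{-1,1\}^b$ such that:*

1. *$|\langle w^l,y\rangle|\le\sqrt b$ for every $l$;*
2. *if $x\in\mathbb R^b_{\ge0}$ has at least $\gamma b$ zero coordinates, then $\langle w^l,x\rangle\ge K\|x\|_1/\sqrt b$ for some $l$.*

*Proof.* Fix such an $x$, let $Z$ be its set of zero coordinates, and let $w$ be a uniformly random sign vector. Split the coordinates into $g=\lceil8K^2\rceil$ groups of size at most $2b/g$.

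For a group $I$, the sum $Y=\sum_{i\in I}w_ix_i$ is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32$,

$$Y\ge\tfrac12\|x_I\|_2\ge\|x_I\|_1\sqrt{g/(8b)}.$$

The groups are independent, so $\langle w,x\rangle\ge K\|x\|_1/\sqrt b$ with probability at least $c_1=(3/32)^g$. By Chebyshev's inequality, with probability at least $c_1/2$ this holds together with $|\sum_{i\notin Z}w_iy_i|\le\sqrt{8b/c_1}$.

Both events depend only on the signs outside $Z$, so condition on those signs. The sum $\sum_{i\in Z}w_iy_i$ has terms bounded by $2$ and variance in $[\gamma b,4b]$. By the Berry–Esseen theorem [3], its distribution function is within $O(1/\sqrt{\gamma b})$ of the Gaussian one with the same mean and variance. Hence, for large $b$, we have $|\langle w,y\rangle|\le\sqrt b$ with conditional probability at least some $c_2=c_2(K,\gamma)>0$.

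Consider the uniform measure on the sign vectors that satisfy property 1. We have shown that every halfspace in property 2 has measure at least $c_1c_2/2$. The net theorem gives the required vectors, which we repeat if necessary to obtain exactly $A_0b$. $\square$

**Lemma 5.** *For every $\epsilon\in(0,1/2)$ and $\gamma\in(0,1/4]$ there are positive integers $A$ and $b_0$ with the following property. Suppose that an integer $b$ satisfies*

$$b_0\le b\le2(1-\gamma)\mu,\qquad Ab\le\min\{mp,\ p^{-1/\mu}\}.$$

*Then some team of $n$ agents of strength $p$ over $m$ actions has $p_{best}\ge1-\epsilon$, while all its regroupings of diversity at most $(1-2\gamma)b/(2p)$ have $p_{best}\le\epsilon$.*

*Proof.* Let $\kappa=2/\sqrt\epsilon$, $\zeta=\kappa/\sqrt b$ and $K=20\kappa/\gamma$. Take $A_0$ from Lemma 4, and let $A=8A_0$. For $b_0\ge2$ the hypotheses give $\mu\ge b/2$ and $p\le1/b$. So we can choose $b_0$ large enough that Lemma 4 applies and

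$$3\zeta\le\gamma,\quad K\le\sqrt b,\quad\zeta\mu\ge1,\quad2p\le\zeta,\quad(2A_0b)^{2\zeta}\le2,\quad e^{-\zeta2^\mu/8}\le\epsilon/2.$$

In any team of $n$ agents of strength $p$, Chebyshev's inequality gives

$$\Pr(|N_0-\mu|\ge\zeta\mu)\le\frac{b}{\kappa^2\mu}\le\frac\epsilon2.\tag{7}$$

*The team.* Let $s=\lfloor2\mu(1-2\zeta)\rfloor$ and $G=\lceil n/s\rceil$. Then $s\ge2\mu(1-3\zeta)\ge b$. Since $\zeta\le1/12$, we also have

$$n\le2\mu G\le\frac n{1-3\zeta}+2np\le n(1+5\zeta).\tag{8}$$

Write $s=\nu_1+\dots+\nu_b$, with each $\nu_i\in\{\lfloor s/b\rfloor,\lceil s/b\rceil\}$. Apply Lemma 4 to $y=\nu/\lfloor s/b\rfloor$.

We create $G$ blocks. Each block has its own $b$ types of agents, and its own $2A_0b$ suboptimal actions, labeled $(l,+1)$ and $(l,-1)$. Type $i$ *supports* the $A_0b$ actions $(l,w^l_i)$ of its block. It votes for $a_0$ with probability $p$, and otherwise votes for a uniformly random action that it supports. By (8), we use $1+2A_0bG\le Ab/p\le m$ actions. Any remaining actions get probability zero.

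The team has $\nu_i$ copies of type $i$ in each block, with agents deleted from the last block to make the total $n$. By property 1, the number of supporters of any suboptimal action is at most

$$\frac{s+|\langle w^l,\nu\rangle|}2\le\frac s2\Big(1+\frac1{\sqrt b}\Big)\le\mu(1-\zeta).$$

By (7), the team has $p_{best}\ge1-\epsilon$.

*Its regroupings.* Consider a regrouping of diversity at most $(1-2\gamma)b/(2p)$, and represent each of its pdfs by a single type. By (8), it uses at most $(1-2\gamma)bG$ types. Call a block *thin* if at least $\gamma b$ of its types are absent. Every other block uses more than $(1-\gamma)b$ types, so at least $\gamma G$ blocks are thin.

Let $t=\lceil\mu(1+\zeta)\rceil\le\mu(1+2\zeta)$. Call a block *overloaded* if one of its actions has at least $t$ supporters. In a block with $X$ agents, some action has at least $X/2$ supporters. If the block is thin, property 2 improves this to $\frac X2(1+K/\sqrt b)$.

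A block that is not overloaded therefore has at most $2\mu(1+\zeta)$ agents. If it is also thin, it has at most $2\mu(1+\zeta)(1-K/(2\sqrt b))$ agents. By (8), the total number of agents in blocks that are not overloaded is at most

$$2\mu G(1+\zeta)\Big(1-\frac{\gamma K}{2\sqrt b}\Big)\le n(1+5\zeta)(1+\zeta)(1-10\zeta)\le n(1-\zeta).$$

Hence at least $\zeta n$ agents belong to overloaded blocks.

In an overloaded block with $X$ agents, some action has at least $\max\{t,X/2\}$ supporters. From them we can form at least $X/(4t)$ disjoint groups of size $t$. Over all blocks, we obtain at least $\zeta n/(4t)\ge\zeta/(8p)$ disjoint groups. Independently, each group votes unanimously for its action with probability

$$\Big(\frac{1-p}{A_0b}\Big)^t\ge(2A_0b)^{-\mu(1+2\zeta)}\ge(4A_0b)^{-\mu}=2^\mu(Ab)^{-\mu}\ge2^\mu p.$$

So some suboptimal action receives at least $t$ votes, except with probability at most $e^{-\zeta2^\mu/8}\le\epsilon/2$. By (7), $N_0<t$ except with probability at most $\epsilon/2$. Therefore $p_{best}\le\epsilon$. $\square$

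This construction matches Theorem 2. It also shows that too little diversity can cost almost all of the performance.

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there are $c>0$ and $\mu_0\ge4$ with the following property. Whenever $np\ge\mu_0$ and $mp\ge4$, some team of $n$ agents of strength $p$ over $m$ actions has $p_{best}\ge1-\epsilon$, while all its regroupings of diversity at most $c\,\Delta(n,m,p)$ have $p_{best}\le\epsilon$.*

*Proof.* Take $A$ and $b_0$ from Lemma 5 with $\gamma=1/4$. Note that $p\Delta=\min\{\mu,mp,p^{-1/\mu}\}$, and let $b=\lfloor p\Delta/A\rfloor$. If $b\ge b_0$, the lemma applies, and it covers every diversity up to $b/(4p)\ge\Delta/(8A)$.

Otherwise $\Delta\le Ab_0/p$, and we generalize Table 1. Take $\lceil2/p\rceil\le m-1$ types, where type $j$ votes for $a_0$ with probability $p$ and for $a_j$ otherwise. Divide the $n$ agents among the types as evenly as possible. No suboptimal action can receive more than $\mu/2+1$ votes. By Chebyshev's inequality, $p_{best}\ge1-\epsilon$ if $\mu_0$ is large enough.

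In a regrouping of diversity $k$, some type $j$ has at least $n/k$ copies, so $N_0+N_j\ge n/k$. Playing $a_0$ then requires $N_0\ge n/(2k)$. By Markov's inequality, this has probability at most $2kp$, which is at most $\epsilon$ for $k\le\epsilon/(2p)$. Hence we can take $c=\min\{1/(8A),\ \epsilon/(2Ab_0)\}$. $\square$

We now have the result announced in (1).

**Corollary 1.** *For every fixed $\epsilon\in(0,1)$, we have $D_\epsilon(n,m,p)=\Theta(\Delta(n,m,p))$, uniformly over $n\ge1$, $m\ge2$ and $p\in(0,1)$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, use Theorem 3 with $\epsilon'=(1-\epsilon)/3$, so that $1-2\epsilon'>\epsilon$. Let $p'=\max\{p,\mu_0/n,4/m\}$. If $p'\ge1$, then $\Delta\le\mu_0$ and the bound $D_\epsilon\ge1$ suffices. Otherwise,

$$D_\epsilon(n,m,p)\ge D_\epsilon(n,m,p')\ge c\,\Delta(n,m,p').$$

If $p'=p$ we are done. If $p'>p$, then $\Delta(n,m,p')\ge1/p'=\min\{n/\mu_0,m/4\}\ge\Delta(n,m,p)/\mu_0$. $\square$

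### 3.3 Arbitrarily Large Action Spaces

Let $D_\epsilon(n,p)=\max_mD_\epsilon(n,m,p)$. For weak agents we can locate the peak of this function with its exact leading constant, which does not depend on $\epsilon$. Write $L=\ln(1/p)$ and $n^*=L/(p\ln L)$.

**Theorem 4.** *Fix $\epsilon,\alpha\in(0,1)$, and let $p\to0$.*

1. *If $np\to\infty$ and $n\le(1-\alpha)n^*$, then $D_\epsilon(n,p)=(1-o(1))\,n$.*
2. *Uniformly over $n\ge(1+\alpha)n^*$, we have $D_\epsilon(n,p)=o(n^*)$.*

*Consequently,*

$$\max_{n,m}D_\epsilon(n,m,p)=(1+o(1))\,\frac{\ln(1/p)}{p\,\ln\ln(1/p)}.$$

*Proof.* For the first part, fix $\gamma\in(0,1/4]$. We apply Lemma 5 with error $(1-\epsilon)/3$, with $b=\lfloor2(1-\gamma)\mu\rfloor$, and with $m$ large enough. Its conditions hold for small $p$, because $b\to\infty$ and

$$\mu\ln(Ab)\le(1-\alpha)\frac L{\ln L}\ln(2AL)\le L.$$

Hence $D_\epsilon(n,p)\ge(1-2\gamma)b/(2p)=(1-2\gamma)(1-\gamma-o(1))\,n$. Since $\gamma$ is arbitrary and $D_\epsilon(n,p)\le n$, the first part follows.

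For the second part, $p^{-1/\mu}=e^{L/\mu}\le L^{1/(1+\alpha)}$. Theorem 2 then gives $D_\epsilon(n,p)\le C(\epsilon)L^{1/(1+\alpha)}/p=o(n^*)$.

The two parts, together with $D_\epsilon(n,p)\le n$, place the maximum between $(1-\alpha-o(1))n^*$ and $(1+\alpha)n^*$. This holds for every $\alpha$, which proves the last claim. $\square$

Finally, we return to team formation itself. A bound on diversity reduces the number of teams that must be examined.

**Corollary 2.** *Fix $p,\epsilon\in(0,1)$. Suppose we can sample votes, and recognize the best action, for a library of $\ell$ agents of strength at least $p$. Then, with probability at least $2/3$, we can find a team of size $n$ whose performance is within $3\epsilon$ of the best team of $n$ copies of library agents. The number of samples and operations is polynomial in $\ell$ and $n$, and is independent of $m$ when comparing two votes counts as one operation.*

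*Proof.* Considering the cases $\mu\le L$ and $\mu>L$, we see that $\Delta\le\max\{e,L\}/p$. Apply Theorem 2 to an optimal team. Some team of diversity at most $k=\lceil C(\epsilon)\max\{e,L\}/p\rceil$ is then within $\epsilon$ of optimal.

There are at most $(\ell(n+1))^k$ such teams. Simulate each of them $O(\epsilon^{-2}k\ln(\ell(n+1)))$ times. By Hoeffding's inequality and a union bound, all estimates are within $\epsilon$ of the true performance with probability at least $2/3$. Return the team with the highest estimate. $\square$

## 4 Conclusion and Discussions

We determined, up to constant factors, how many different agents a plurality voting team may need, as a joint function of team size, action space and strength. We also found the exact asymptotics of the largest possible need.

The results qualify the intuition that larger action spaces call for more diversity. The need can indeed grow linearly with the number of actions, but only up to a ceiling set by strength and team size. Diversity has two roles here. About $1/p$ different agents may be needed to keep every suboptimal action behind the best one in expectation. More may be needed to prevent accidental agreement on one of many unlikely actions. The second danger fades as the team grows, which explains why the need for diversity falls after $n^*$.

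Our bounds concern the worst case, and a particular library may need much less. For example, in the limit of spreading tails studied in [22], copies of the strongest agent are enough. We also considered a single decision, independent votes, and regroupings of the same size. The dependence of the constants on $\epsilon$ is not explicit, because Lemma 3 uses a compactness argument. It remains open to determine that dependence, and to find the corresponding law for one team that must play well across many world states.
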